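\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\begin{center}
{\Large\bf Minimax rates for assessing piecewise monotone transfer functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.} The index of increase measures how far a transfer function is from being monotone. We determine how accurately it can be estimated from $n$ independent inputs and their outputs. On the quantile scale of the input, the function is assumed to be Lipschitz, with at most $k$ turning points and with total variation bounded away from zero. For exact outputs and all $n,k\ge2$, the minimax risk is of the order $\min\{1,k/(n\log k)\}$ when the input density is unknown and arbitrary, and of the order $\min\{1,n^{-1}k^{2/3}(\log k+k/n)^{-1/3}\}$ when it is known. The usual empirical index has worst-case risk of the order $\min\{1,k/n\}$. Gaussian errors with a known standard deviation $\sigma\ge(\log n)/n$ remove the advantage of knowing the input density: both minimax risks are then of the order $k(\sigma^2\log n/n)^{1/3}$, provided that this quantity does not exceed a fixed negative power of $n$.
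\end{quote}

\section{Introduction}

A filter with an unknown transfer function $h(x)$ receives independent inputs $X_1,\dots,X_n$, which have a continuous cumulative distribution function (cdf) $F(x)$, and returns the outputs
\[
Y_i=h(X_i)+\sigma\varepsilon_i,\qquad 1\le i\le n.
\]
The errors $\varepsilon_i$ are independent standard Gaussian variables, independent of the inputs, and $\sigma=0$ means that the outputs are exact. Write $g=h\circ F^{-1}$ and $H=g'$. Monotonicity of the filter is quantified by the index of increase of Davydov and Zitikis (2017),
\begin{equation}\label{index}
\I=\frac{\int_0^1H_+(u)\dd u}{\int_0^1|H(u)|\dd u}=\frac12+\frac{\Delta}{2V},
\end{equation}
where $\Delta=g(1)-g(0)$ and $V=\int_0^1|H(u)|\dd u$. If the support of $F$ is a given window, then $\I$ depends only on $h$.

Let $Y_{1,n},\dots,Y_{n,n}$ be the concomitants, that is, the outputs listed in the increasing order of their inputs. Gribkova and Zitikis (2018) studied the empirical index
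\[
\I_n=\frac{\sum_{i=2}^n(Y_{i,n}-Y_{i-1,n})_+}{\sum_{i=2}^n|Y_{i,n}-Y_{i-1,n}|},
\]
which we set to $1/2$ when the denominator vanishes. Under regularity conditions they proved that $\I_n$ is consistent for exact outputs and tends to $1/2$ for noisy ones. Their simulations also show that convergence can be very slow. This leaves open how much of the difficulty belongs to the estimator and how much to the problem itself.

We answer this question for Lipschitz functions $g$ with at most $k$ turning points. It is tempting to think that every monotone piece must receive an input, and for $\I_n$ this intuition gives the right order: uniform consistency requires $k=o(n)$. It turns out that with exact outputs the index can be estimated uniformly consistently if and only if $k=o(n\log n)$ when $F$ is unknown, and if and only if $k=o(n^2)$ when $F$ is known. In both cases we find the minimax risk up to absolute constants for all $n,k\ge2$. We also find it for noisy outputs, under the two restrictions stated in the abstract.

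The closest earlier rate is due to Chen et al.\ (2018). For equidistant inputs, a fixed noise level, and a $\gamma$-H\"older derivative with $\gamma\le1$, their grouped estimator converges at the rate $n^{-\gamma/(3+2\gamma)}$, which is $n^{-1/5}$ at best. Their class and ours are not nested, because we bound the number of turning points and do not require $H$ to be continuous. The related problem of estimating an $L_1$-norm in white noise was studied by Lepski et al.\ (1999), Cai and Low (2011), and Han et al.\ (2020). Priors with matching moments come from that literature, and Juditsky and Nemirovski (2002) used them for testing monotonicity.

The factor $\log k$ for unknown $F$ belongs to the family of results on unseen species (Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). We borrow from them the idea of extrapolating by a polynomial of logarithmic degree. For sharp testing results in this area, see Wang (2026) and Bao et al.\ (2026); the latter use a Fej\'er polynomial, much as we use a squared Laguerre polynomial. Our lower bound for unknown $F$ adapts the reduction from support size that Blais et al.\ (2021) and Ferreira Pinto and Harms (2023) developed for binary functions with $k$ alternations. For such functions and uniform inputs, the value of close pairs of inputs is known from Kearns and Ron (2000) and Balcan et al.\ (2012). Our statistic based on pairs gives the optimal rate when $k$ is at least of the order $n\log n$. For smaller $k$ we use triples of inputs at many scales, and the matching lower bound requires a construction with decoy functions. These are the main new ingredients of the paper.

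Section~\ref{main} states the assumptions and three theorems. Section~\ref{illustration} works out an example in closed form. The proofs are in Section~\ref{proofs}, and Section~\ref{conclude} concludes.

\section{Main results}\label{main}

Throughout, $n\ge2$ and $k\ge2$. Let $\mathcal P_k$ be the set of pairs $(h,F)$ that satisfy the following conditions:
\begin{enumerate}
\item[(C1)] The cdf $F$ is absolutely continuous.
\item[(C2)] The function $g=h\circ F^{-1}$ is Lipschitz, with $|H|\le1$ and $V\ge1/4$.
\item[(C3)] There are at most $k$ points, called turning points, that split $[0,1]$ into intervals on each of which $g$ is non-decreasing or non-increasing.
\end{enumerate}
The index is unchanged when $h$ is multiplied by a positive number, so (C2) is a normalized bound on the ratio $\sup|H|/V$. It corresponds to the case of bounded $H$ and no jumps in Theorem~2.1 of Gribkova and Zitikis (2018).

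The minimax risk is
\[
R_n(k,\sigma)=\inf_{\widehat\I}\ \sup_{(h,F)\in\mathcal P_k}\E|\widehat\I-\I|,
\]
where $\widehat\I$ is any function of the pairs $(X_i,Y_i)$, and may depend on $k$ and $\sigma$. We write $R^\circ_n(k,\sigma)$ for the same quantity when $F$ is known. The substitution $U_i=F(X_i)$ reduces this case to uniform inputs. Clearly $R_n^\circ\le R_n$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{theorem}\label{thm1}
Let the outputs be exact. For all $n,k\ge2$,
\[
R_n(k,0)\asymp\min\Big\{1,\frac{k}{n\log k}\Big\},
\qquad\text{whereas}\qquad
\sup_{\mathcal P_k}\E|\I_n-\I|\asymp\min\Big\{1,\frac kn\Big\}.
\]
\end{theorem}

The optimal estimator corrects the denominator of $\I_n$, and it too uses only the concomitants. Define the \emph{defect} of a finite sequence by
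\[
\rho(y_0,\dots,y_j)=\sum_{i=1}^j|y_i-y_{i-1}|-|y_j-y_0|.
\]
It is non-negative, and it vanishes on monotone sequences. With $L_d^{(3)}$ denoting the Laguerre polynomial, define $a_1,\dots,a_{2d+1}$ by
\begin{equation}\label{poly}
P(r)=\frac{12\,\big(L_d^{(3)}(r)\big)^2}{(d+1)(d+2)^2(d+3)}=\sum_{j=1}^{2d+1}a_j\frac{r^{j-1}}{(j-1)!}.
\end{equation}
From $N$ observations we estimate $V$ by
\begin{equation}\label{Vd}
\widehat V_d=\sum_{i=2}^N|Y_{i,N}-Y_{i-1,N}|-\sum_{j=2}^{2d+1}a_j\sum_{i=1}^{N-j}\rho(Y_{i,N},\dots,Y_{i+j,N}).
\end{equation}
The choice $d=0$ gives the denominator of the empirical index. The proof uses $d=\lfloor(\log k)/10\rfloor$ and a subsample of Poisson size $N$.

When $F$ is known, we also know how far apart the inputs are on the quantile scale. The next theorem shows that this changes the polynomial order of the risk.

\begin{theorem}\label{thm2}
Let the outputs be exact. For all $n,k\ge2$,
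\[
R^\circ_n(k,0)\asymp r_{n,k}:=\min\bigg\{1,\ \frac1n\Big(\frac{k^2}{\log k+k/n}\Big)^{1/3}\bigg\}.
\]
Furthermore, given an absolutely continuous cdf $F_0$, there is an estimator whose risk is at most $C(r_{n,k}+\eta k/n)$ at every $(h,F)\in\mathcal P_k$ such that $|\mathrm dF/\mathrm dF_0-1|\le\eta\le1/2$.
\end{theorem}

For example, when $k=n$, the worst-case risk of $\I_n$ does not tend to zero, while the two minimax risks are of the orders $1/\log n$ and $(n\log n)^{-1/3}$.

The second part of Theorem~\ref{thm2} covers input densities that are unknown but regular. Suppose that the density is Lipschitz and bounded away from zero on a known bounded window, as are the truncated Lomax densities of Gribkova and Zitikis (2018). A histogram built from half of the inputs then gives $\eta=O((\log n/n)^{1/3})$ with probability $1-O(1/n)$. Hence the rate $r_{n,k}$ is attained whenever $k\le n/\log^2n$, with a constant depending on the bounds for the density.

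We now allow measurement errors.

\begin{theorem}\label{thm3}
Let $b=(\sigma^2\log n/n)^{1/3}$. For all $n,k\ge2$ and $\sigma\ge0$,
\[
R_n(k,\sigma)\le Ck(b+1/n),
\]
and one estimator, which does not depend on $k$, satisfies this bound for every $k$. If $\sigma\ge(\log n)/n$ and $kb\le n^{-\gamma}$ for some $\gamma\in(0,1)$, then
\[
c_\gamma\,kb\le R^\circ_n(k,\sigma)\le R_n(k,\sigma)\le C\,kb,
\]
where $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

For fixed $\sigma$, the quantity $b$ is the rate of estimating a Lipschitz function in the uniform norm (Stone, 1982). Thus, in the stated range, each turning point costs as much as a uniform reconstruction of $g$. There is no logarithmic gain of the kind found in Theorem~\ref{thm1} or in the estimation of $L_1$-norms.

\section{An illustration}\label{illustration}

Measure distances in units of the mean spacing between inputs, and consider a long triangular wave with slopes $\pm1$ and monotone pieces of length $\ell$. We take Poisson inputs and ignore the two ends. The average absolute increment over a distance $r$ equals $r-r^2/(2\ell)$ for $0\le r\le2\ell$, and has period $2\ell$. Its Laplace transform is $z^{-2}\mathcal L(\ell z)$, where $\mathcal L(x)=\coth x-1/x$.

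By formula \eqref{meanT} below, the statistics $\widehat V_0$ and $\widehat V_1$ recover, on average, the fractions
\[
\mathcal L(\ell)\qquad\text{and}\qquad\mathcal L(\ell)+\tfrac23\ell\mathcal L'(\ell)+\tfrac16\ell^2\mathcal L''(\ell)
\]
of the total variation. These are $0.313$ and $0.481$ when $\ell=1$, and $0.537$ and $0.708$ when $\ell=2$. For general $d$, the fraction missed is at most $2/((d+2)\ell)$. Our variance bound grows exponentially with $d$, which is why we take $d$ of the order $\log k$.

When $F$ is known, the estimator of Section~\ref{proof2} has a tuning parameter $w$, and it misses the fraction $w/(3\ell)$ if $w\le2\ell$. Its variance grows only polynomially with $1/w$, so $w$ can be a negative power of $k$.

\section{Proofs}\label{proofs}

\subsection{Preliminaries}\label{prelim}

Given estimators $\widehat\Delta$ and $\widehat V$, let $\widehat\I$ be $1/2+\widehat\Delta/(2\max\{\widehat V,1/4\})$ truncated to $[0,1]$. Since $|\Delta|\le V$, equation \eqref{index} gives
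\begin{equation}\label{reduce}
|\widehat\I-\I|\le2|\widehat\Delta-\Delta|+2|\widehat V-V|.
\end{equation}
We may use randomized estimators, because averaging over the randomization does not increase the risk.

\paragraph{\it Poisson inputs.}
For the minimax upper bounds with $\sigma=0$, we use the first $N$ observations, where $N$ is Poisson with mean $\nu=n/2$. The event $N>n$ has probability at most $2/n$, and on it we return $1/2$. We take $\widehat\Delta=Y_{N,N}-Y_{1,N}$, or $0$ if $N=0$, so that $\E|\widehat\Delta-\Delta|\le2/\nu$. All the claimed rates are at least $c/n$, and so it remains to estimate $V$.

Put $G(x)=\nu g(x/\nu)$ on $[0,\nu]$, and extend $G$ continuously by constants to the real line. It is $1$-Lipschitz, its total variation is $V_G=\nu V$, and it has a set $\mathcal T$ of at most $k$ turning points. The points $\nu F(X_i)$, $i\le N$, form a unit-rate Poisson process on $[0,\nu]$. We extend it by unobserved points to a process $\cdots<x_i<x_{i+1}<\cdots$ on the line. Each statistic will be analysed for the extended process, after which we delete the terms involving unobserved points. A deleted term can be non-zero only if its points straddle $0$ or $\nu$.

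Let $W(r)=\int|G(x+r)-G(x)|\dd x$. The variation of $G$ on $[x,x+r]$ integrates over $x$ to $rV_G$. It exceeds $|G(x+r)-G(x)|$ by at most $r$, and only when the interval meets $\mathcal T$. Therefore
\begin{equation}\label{W}
0\le rV_G-W(r)\le kr^2.
\end{equation}

We need two facts about a Poisson process with intensity $\lambda(x)$ (Last and Penrose, 2017, Chapters 4 and 18). The Mecke formula says that the expectation of a sum over tuples of distinct points equals the integral of the expected summand against the intensity, with the tuple added to the process. The Poincar\'e inequality says that, for square-integrable $T$,
\[
\Var\,T\le\int\E(\nabla_xT)^2\lambda(x)\dd x,
\]
where $\nabla_xT$ is the change in $T$ caused by adding the point $x$.

Now let $\lambda\le2$, and let $S$ be the sum of an integrable kernel $f$ over pairs or triples of distinct points. Then
\begin{equation}\label{Uvar}
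\Var\,S\le C\sum_{B\ne\emptyset}\|f_B\|_2^2,
\end{equation}
where $B$ runs over sets of arguments and $f_B$ is the integral of $|f|$ over the arguments outside $B$. To see this, sort the terms of $S^2$ by the points that the two tuples share. By the Mecke formula, disjoint tuples contribute $(\E S)^2$, and the Cauchy--Schwarz inequality bounds the other contributions.

\paragraph{\it Lower bounds.}
We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Write $V^-=\int_0^1H_-(u)\dd u$ for the total decrease of $g$.

\begin{lemma}\label{fuzzy}
Let $\Pi_0$ and $\Pi_1$ be laws of a random pair $(h,\mu)$, where $\mu$ is a finite measure of mass at least $1$, and let $F$ be the cdf of the normalized $\mu$. Suppose that $\Delta$ equals the same constant, not smaller than $1/4$, under both laws, and that
\[
\Pi_0\big((h,F)\in\mathcal P_k,\ V^-\le v\big)\ge\alpha_0,\qquad
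\Pi_1\big((h,F)\in\mathcal P_k,\ V^-\ge v+\delta\big)\ge\alpha_1 .
\]
Let $\mathrm{TV}$ be the total variation distance between the two laws of the data when the inputs form a Poisson process with intensity $10n\mu$. Then
\[
R_n(k,\sigma)\ge\frac{\delta}{16}\,(\alpha_0+\alpha_1-1.01-\mathrm{TV}).
\]
If $\mu$ is always the uniform law on $[0,1]$, the same bound holds for $R_n^\circ(k,\sigma)$.
\end{lemma}

\begin{proof}
The Poisson sample has fewer than $n$ points with probability at most $e^{-10n}(10e)^n<0.005$. Hence the two laws of a sample of size $n$ are within $\mathrm{TV}+0.01$ of each other. Since $V=\Delta+2V^-\le1$ on $\mathcal P_k$, the derivative of $\I$ with respect to $V^-$ is $-\Delta/V^2\le-1/4$. The values of $\I$ on the two events are therefore separated by $\delta/4$. By Markov's inequality, thresholding an estimator with maximal risk $R$ gives a test whose error probabilities sum to at most $2-\alpha_0-\alpha_1+16R/\delta$. This sum is at least $0.99-\mathrm{TV}$.
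\end{proof}

As a first application, take uniform inputs and $g(u)=u/2$. For the alternative, modify $g$ on an interval of length $1/(100n)$, giving it slope $-1$ on the first quarter of the interval and slope $1$ on the rest. Then $\mathrm{TV}\le1/10$, and so
\begin{equation}\label{twopoint}
R_n^\circ(k,\sigma)\ge c/n.
\end{equation}
In the minimax lower bounds of Theorems~\ref{thm1} and \ref{thm2}, we may thus assume that $k$ exceeds any fixed constant.

\subsection{Proof of Theorem~\ref{thm1}}

\paragraph{\it Upper bound.}
The Laguerre polynomials $L_d^{(\alpha)}(r)=\sum_{l=0}^d\binom{d+\alpha}{l+\alpha}(-r)^l/l!$ are orthogonal for the weight $r^\alpha e^{-r}$ on $(0,\infty)$. Their squared norms are $(d+\alpha)!/d!$, and $L_d^{(\alpha+1)}=\sum_{l\le d}L_l^{(\alpha)}$ (Szeg\H o, 1975, Section 5.1). Hence
\begin{align*}
\int_0^\infty r^2e^{-r}\big(L_d^{(3)}\big)^2\dd r&=\sum_{l=0}^d(l+1)(l+2)=\frac{(d+1)(d+2)(d+3)}3,\\
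\int_0^\infty re^{-r}\big(L_d^{(3)}\big)^2\dd r&=\sum_{l=0}^d(d-l+1)^2(l+1)=\frac{(d+1)(d+2)^2(d+3)}{12}.
\end{align*}
With $P$ from \eqref{poly}, the function $re^{-r}P(r)$ is therefore a probability density with mean $4/(d+2)$. In particular, $\sum_jja_j=1$. Using $\binom{l+l'}{l}\le2^{l+l'}$, we also have
\[
\sum_j|a_j|\le\bigg(\sum_{l=0}^d2^l\binom{d+3}{l+3}\bigg)^2\le12\cdot9^d.
\]

Put $J=2d+1$ and $D_j=\sum_i|G(x_{i+j})-G(x_i)|$. For the extended process, the defects of all blocks of $j+1$ consecutive values sum to $jD_1-D_j$. The counterpart of $\nu\widehat V_d$ in \eqref{Vd} is thus $T=\sum_{j=1}^Ja_jD_j$. The Mecke formula gives
\begin{equation}\label{meanT}
\E D_j=\int_0^\infty W(r)\frac{e^{-r}r^{j-1}}{(j-1)!}\dd r,
\qquad
\E T=\int_0^\infty W(r)e^{-r}P(r)\dd r.
\end{equation}
Since $P\ge0$, bound \eqref{W} implies $0\le V_G-\E T\le4k/(d+2)$.

Let $E_x$ be the interval from the $J$th point to the left of $x$ to the $J$th point to its right. Adding $x$ removes $j$ terms from $D_j$ and creates $j+1$ terms, all with endpoints in $E_x$. If $G$ is monotone on $E_x$, the two groups have the same sum. Indeed, up to a common sign, each equals the sum of $G$ over the $j$ right neighbours of $x$ minus its sum over the $j$ left neighbours. Consequently,
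\[
|\nabla_xD_j|\le(j+1)|E_x|\,\one\{E_x\cap\mathcal T\ne\emptyset\}.
\]
By stationarity, $\int\E[|E_x|^2\one\{t\in E_x\}]\dd x=\E|E_0|^3\le24J^3$ for every $t$. The Poincar\'e inequality yields
\begin{equation}\label{varT}
\Var\,T\le C\,81^dJ^5k,\qquad\text{and in particular}\qquad\Var\,D_1\le Ck.
\end{equation}

A fixed point is straddled by $j$ blocks of $j+1$ consecutive points. Each has expected length $j+1$, and its defect is at most its length. Deleting the unobserved terms therefore changes $T$ by at most $C9^dJ^2$ in the mean. Altogether,
\[
\nu\,\E|\widehat V_d-V|\le\frac{4k}{d+2}+C\,9^dJ^{5/2}\sqrt k.
\]
For $d=\lfloor(\log k)/10\rfloor$ we have $9^d\le k^{1/4}$, and the right-hand side is at most $Ck/\log k$. Bound \eqref{reduce} completes this part.

\paragraph{\it Lower bound.}
Let $K=\lfloor k/2\rfloor$ and $m=\lceil2\log_2K\rceil$. We use a variant of the nodes of \v Spalek (2008), namely $\mathcal S=\{0,2,3\}\cup\{j^2:1\le j\le m\}$. Let $\zeta$ be the signed measure on $\mathcal S$ whose weights $\zeta_x$ are proportional to $\prod_{y\in\mathcal S\setminus\{x\}}(x-y)^{-1}$, with $\zeta_0=1$. Being a divided difference, it annihilates the polynomials of degree at most $m$. Direct calculation gives
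\[
|\zeta_{j^2}|=\frac{12\,(m!)^2}{(m-j)!\,(m+j)!\,|(j^2-2)(j^2-3)|}\le\frac C{j^4},
\]
as well as $|\zeta_2|=3\prod_{j\le m}|1-2/j^2|^{-1}\le C$ and $|\zeta_3|=2\prod_{j\le m}|1-3/j^2|^{-1}\le C$. Let $\pi_0$ and $\pi_1$ be the normalized positive and negative parts of $\zeta$. They are supported on $\{0\}\cup[1,m^2]$, share their first $m$ moments, and have mean at most an absolute constant $C_*$. Moreover, $\pi_0(\{0\})\ge c$ and $\pi_1(\{0\})=0$.

Under $\Pi_j$, draw $\xi_1,\dots,\xi_K$ independently from $\pi_j$. Put
\[
\theta=\min\Big\{\frac1{110\,nm},\ \frac1{100\,C_*K}\Big\}.
\]
Let $\mu$ have density $1$ on $[0,1]$ and density $\theta\xi_i$ on $[i,i+1]$, $1\le i\le K$. Let $h(x)=x/4$ on $[0,1]$. On $[i,i+1]$ let $h$ equal $1/4$, plus a symmetric tent of height $\theta/4$ if $\xi_i>0$. With probability at least $0.99$, the mass of $\mu$ is at most $2$, and then $(h,F)\in\mathcal P_k$. We have $\Delta=1/4$ and $V^-=(\theta/4)\#\{i:\xi_i>0\}$. For large $K$, Chebyshev's inequality gives the assumptions of Lemma~\ref{fuzzy} with $\alpha_0=\alpha_1=0.9$ and $\delta=cK\theta$.

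The numbers of inputs in the intervals $[i,i+1]$ are sufficient statistics. Given the $\xi_i$'s, they are independent Poisson variables with means $10n\theta\xi_i\le m/11$. Expanding the Poisson probabilities in powers of the mean, we obtain
\[
\mathrm{TV}\le K\sum_{l>m}\frac{(2m/11)^l}{l!}\le K\sum_{l>m}2^{-l}\le\frac1K.
\]
Hence $R_n(k,0)\ge cK\theta\ge c\min\{1,k/(n\log k)\}$.

\paragraph{\it The empirical index.}
Let $D$ be the denominator of $\I_n$, and put $\widehat\Delta=Y_{n,n}-Y_{1,n}$. Since $|\widehat\Delta|\le D\le V$, we have $|\I_n-\I|\le2|\widehat\Delta-\Delta|+2(V-D)$. The difference $V-D$ is at most the total length of the two extreme uniform spacings and of the spacings that contain turning points. The risk is therefore at most $Ck/n$.

Conversely, take uniform inputs and $p=1/(100\max\{n,K\})$. Let $H=-1$ on the $K$ intervals of length $p$ centred at the points $(2i-1)/(2K)$, and let $H=1$ elsewhere. Then $1-\I=Kp$. A decrease between two inputs is at most $p$, and it requires both inputs to lie within $3p/2$ of the same centre. The sum $D^-$ of the observed decreases thus satisfies $\E D^-\le Kp\binom n2(3p)^2\le Kp/2000$. With probability at least $1/8$, both $[0,1/4]$ and $[3/4,1]$ contain inputs, and then $D\ge1/4$. It follows that $1-\I_n=D^-/D\le Kp/2$ with probability at least $1/10$. Since $Kp\asymp\min\{1,k/n\}$, Theorem~\ref{thm1} is proved. \hfill$\square$

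\subsection{Proof of Theorem~\ref{thm2}: upper bounds}\label{proof2}

Put $\bar V(a)=2a^{-2}\int_0^aW(r)\dd r$. By \eqref{W},
\begin{equation}\label{bias}
0\le V_G-\bar V(a)\le ka.
\end{equation}
We shall estimate $\bar V(w)$ without bias for a small $w$.

\paragraph{\it Part 1: pairs.}
Let $k\ge n$ and $w=(n/k^2)^{1/3}\le1$. The sum of $2w^{-2}|G(y)-G(x)|$ over pairs of points with $0<y-x\le w$ has mean $\bar V(w)$. Its kernel is at most $2/w$ and vanishes unless $x\in[-w,\nu]$. By \eqref{Uvar}, its variance is at most $Cn/w$. Deleting the unobserved pairs costs at most $C$ in the mean. We thus estimate $V_G$ with mean error at most
\begin{equation}\label{pairs}
C\big(kw+\sqrt{n/w}\big)\le C(kn)^{1/3}.
\end{equation}

\paragraph{\it Part 2: triples.}
For a weight $\omega(r,s)$ on $(0,\infty)^2$, consider the following sum over triples of points:
\[
S(\omega)=\sum_{x<y<z}\omega(y-x,z-y)\,\rho\big(G(x),G(y),G(z)\big).
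\]
Write $r=y-x$ and $s=z-y$. The defect is at most $2\min\{r,s\}$, and it vanishes unless $(x,z)$ meets $\mathcal T$. By the Mecke formula,
\begin{equation}\label{meanS}
\E S(\omega)=\iint\omega(r,s)\big(W(r)+W(s)-W(r+s)\big)\dd r\dd s.
\end{equation}
Put $\|\omega\|=\iint|\omega(r,s)|\min\{r,s\}(r+s)\dd r\dd s$. The absolute values of the terms that straddle a given point have expected sum at most $2\|\omega\|$. Hence the kernel of $S(\omega)$ has $L_1$-norm at most $2k\|\omega\|$, and deleting the unobserved triples costs at most $4\|\omega\|$.

Let $\Gamma$ be the cdf with density $t^2e^{-t}/2$. For $0<a\le2$, define
\[
\omega_a(r,s)=2t^{-3}\big(\one\{t>a\}-\Gamma(t)\big)\quad\text{with }t=r+s,
\qquad T_a=D_1+S(\omega_a).
\]
Then $\|\omega_a\|\le C$. We claim that
\begin{equation}\label{Ta}
\E T_a=\bar V(a)\qquad\text{and}\qquad\Var\,T_a\le Ck/a.
\end{equation}
For the mean, note that
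\[
-\bar V'(t)=2t^{-3}\int_0^t\big(W(r)+W(t-r)-W(t)\big)\dd r.
\]
Equation \eqref{meanS} therefore gives $\E S(\omega_a)=\bar V(a)-\int\bar V\dd\Gamma$. By \eqref{meanT}, the last integral equals $\int W(r)e^{-r}\dd r=\E D_1$.

For the variance, split $S(\omega_a)$ according to $t\in(q/2,q]$, where $q$ runs over the integer powers of $2$. Let $\vartheta_q$ be the supremum of $|\one\{t>a\}-\Gamma(t)|$ on this interval. The kernel $f$ of the corresponding part is bounded by $C\vartheta_qq^{-2}$. It vanishes unless all three points are within $q$ of each other and of one turning point. Thus $\|f_B\|_2^2\le Ck\vartheta_q^2q^{2-|B|}$. We have $\vartheta_q\le1$ for all $q$, $\vartheta_q\le q^3$ for $q\le a$, and $\vartheta_q\le Ce^{-q/4}$ for $q\ge4$. By \eqref{Uvar}, the standard deviation of $S(\omega_a)$ is at most
\[
C\sqrt k\sum_q\vartheta_q\big(q^{1/2}+q^{-1/2}\big)\le C\sqrt{k/a}.
\]
Together with \eqref{varT}, this proves \eqref{Ta}.

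\paragraph{\it Part 3: averaging over scales.}
Bounds \eqref{bias} and \eqref{Ta} already give the error $Ck^{2/3}$. To gain the logarithm, we compare a close pair with a third point at every intermediate distance. Put $w=(k\log k)^{-1/3}/10$ and $\Lambda=\frac12\log(1/w)\ge1$. Fix a smooth probability density $\chi$ with compact support in $(0,1)$, and let
\[
p(s)=\frac1{\Lambda s}\,\chi\Big(\frac{\log(1/s)}\Lambda\Big),
\qquad
\omega_*(r,s)=\frac2{w^2}\,\one\{r\le w\}\,p(s).
\]
Then $p$ is a probability density on $[\sqrt w,1]$, with $p(s)\le C/(\Lambda s)$ and $|p''(s)|\le C/(\Lambda s^3)$. Also, $\|\omega_*\|\le C$. By \eqref{meanS},
\[
\E S(\omega_*)=\bar V(w)-\int W(s)\kappa(s)\dd s,
\qquad
\kappa(s)=\frac2{w^2}\int_0^w\big(p(s-r)-p(s)\big)\dd r.
\]
The function $\kappa$ is supported in $[\sqrt w,2]$, and $|\kappa'(s)|\le C/(\Lambda s^3)$. Integration by parts gives $\int W\kappa=\int\bar V(a)\beta(a)\dd a$, where $\beta(a)=-a^2\kappa'(a)/2$ satisfies $\int|\beta|\le C$. Hence
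\[
T=S(\omega_*)+\int\beta(a)\,T_a\dd a
\]
has mean $\bar V(w)$. By \eqref{Ta}, its second summand has variance at most $Ck/\sqrt w\le Ck/(w\Lambda)$.

Let $\varrho(x)$ be the distance from $x$ to $\mathcal T$. The kernel $f$ of $S(\omega_*)$ is at most $4w^{-1}\one\{r\le w\}p(s)$, and it vanishes unless $\varrho\le2s$ at all three points. We bound the terms of \eqref{Uvar} in turn.
\begin{itemize}
\item For $B=\{x,y,z\}$, we have $\|f_B\|_2^2\le Ckw^{-1}\int s\,p(s)^2\dd s\le Ck/(w\Lambda)$.
\item For $B=\{x,y\}$, we have $f_B\le C(w\Lambda)^{-1}\one\{r\le w\}\log_+(2/\varrho(x))$. Therefore $\|f_B\|_2^2\le Ck/(w\Lambda^2)$.
\item For $B=\{x,z\}$ or $B=\{y,z\}$, let $t$ be the distance between the two points. Then $f_B\le C(\Lambda t)^{-1}\one\{\sqrt w\le t\le2,\ \varrho(z)\le2t\}$, and so $\|f_B\|_2^2\le Ck$.
\item For $|B|=1$, we have $f_B\le4\cdot\one\{\varrho\le2\}$, and so $\|f_B\|_2^2\le Ck$.
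\end{itemize}
Thus $\Var\,T\le Ck/(w\Lambda)$. Deleting the unobserved terms costs at most $C$, and we estimate $V_G$ with mean error at most
\begin{equation}\label{triples}
C\Big(kw+\sqrt{k/(w\Lambda)}\Big)\le C\,(k^2/\log k)^{1/3}.
\end{equation}
We use \eqref{triples} when $k<n$, and the better of \eqref{pairs} and \eqref{triples} otherwise. Dividing by $\nu$ and applying \eqref{reduce}, we obtain $R_n^\circ(k,0)\le Cr_{n,k}$.

\paragraph{\it Part 4: an approximate input distribution.}
Apply the same estimators to the points $\nu F_0(X_i)$. Their intensity lies in $[1-\eta,1+\eta]$. The function $h\circ F_0^{-1}$ is an increasing reparametrization of $g$ and is $(3/2)$-Lipschitz. Thus the bounds on the bias, the variances, and the deleted terms change only by constants. For $\Var\,D_1$, we use here that the process contains a homogeneous one of rate $1/2$.

It remains to compare the means with those under the unit intensity. For a sum over pairs or triples, the change is at most $C\eta$ times the $L_1$-norm of the kernel. This norm is at most $Ck$; for pairs, recall that $k\ge n$. The statistic $D_1$ cannot decrease when points are added, so its mean lies between its means under the constant intensities $1\pm\eta$. Under a constant intensity $\lambda$,
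\[
\E D_1=V_G-\int_0^\infty\big(rV_G-W(r)\big)\lambda^2e^{-\lambda r}\dd r.
\]
By \eqref{W}, the derivative of this expression in $\lambda\in[1/2,3/2]$ is $O(k)$. The mean of the estimator of $V_G$ therefore changes by at most $C\eta k$, which proves the second part of the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm2}: lower bound}

We hide small oscillations in an increasing function, in such a way that a single input cannot detect them. A close pair of inputs can, and so we also introduce decoys: functions with much larger oscillations that imitate whatever a close pair might reveal.

\paragraph{\it Part 1: three random functions on $[0,1]$.}
Let $w\le2^{-9}$ be a power of $2$. Let $\mathcal J$ be the set of pairs $(q,i)$, where $q\in[w,1/16]$ is a power of $2$ and $i$ is an integer with $3\le i\le1/q-3$. To each pair we attach the interval $E_{qi}=[(i-3)q,(i+3)q]$ and its \emph{core} $[(i-2)q,(i+2)q]$.

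Let $\chi_0(t)=1$ and $\chi_1(t)=t$ on $[-2,2]$. Extend both functions continuously, so that they are linear on $[-3,-2]$ and $[2,3]$ and vanish outside $[-3,3]$. The \emph{background} is
\[
u+c_0\sum_{(q,i)\in\mathcal J}q^{5/4}\big(\xi_{qi}\,\chi_0(u/q-i)+\xi'_{qi}\,\chi_1(u/q-i)\big),
\]
where the coefficients are independent and uniform on $[-1,1]$. Since $\sum_qq^{1/4}\le C$, we can fix $c_0$ so that the slope of the background always lies in $[3/4,5/4]$.

Divide $[1/4,3/4]$ into $1/(2w)$ \emph{cells} of length $w$. The background is linear on each cell. On a cell with left endpoint $e$, add
\[
w\,\psi(t)\,\mathrm{tri}(\Theta+\Omega t),\qquad t=(u-e)/w,\qquad\psi(t)=\tfrac14\min\{t,1-t\}.
\]
Here $\mathrm{tri}$ is the triangular wave with period $1$, range $[-1,1]$, and slopes $\pm4$. The phases $\Theta$ of the cells are independent and uniform on $[0,1]$. In an \emph{ordinary} cell $\Omega=0$, and in a \emph{special} cell $\Omega$ is an independent uniform variable on $[8,9]$. We define three types of random function $\phi$.

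\emph{Type $0$.} All cells are ordinary. Then $\phi'\ge1/2$.

\emph{Type $1$.} One uniformly chosen cell is special. In it, $\phi'\le3/2-2=-1/2$ wherever $t\in[1/4,3/4]$ and the wave decreases. Hence the total decrease of $\phi$ is at least $w/9$. On this cell, $\phi$ consists of a bounded number of quadratic pieces.

Let $C_1$ be an absolute Lipschitz constant for types $0$ and $1$.

\emph{Decoy.} Start from type $0$, and choose $(q,i)\in\mathcal J$ with probability proportional to $q^{5/4}$. This probability is at least $cq^{5/4}$. On the core, replace $\phi(u)$ by
\[
\phi\big((i-3)q\big)+\alpha+\beta(u-\tau)_++\beta'(\tau-u)_+ .
\]
The parameters are independent and uniform: $\tau$ on the core, $\alpha$ on $[-7C_1q,7C_1q]$, and $\beta,\beta'$ on $[-7C_1,7C_1]$. On the two remaining parts of $E_{qi}$, interpolate linearly to keep $\phi$ continuous.

For all three types, $\phi(0)=0$ and $\phi(1)=1$. The Lipschitz constant and the number of turning points are bounded by an absolute constant $C_2$. For $j=0,1$, let $\pi_j$ be the equal mixture of type $j$ and the decoy. The mean total decrease under $\pi_1$ exceeds that under $\pi_0$ by at least $w/18$.

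\begin{lemma}\label{hell}
Observe $\phi$ at the points of a Poisson process of rate $\lambda\le1$ on $[0,1]$. The squared Hellinger distance between the laws of the data under $\pi_0$ and $\pi_1$ is at most $C\lambda^2w^3\big(1+\lambda\log(1/w)\big)$.
\end{lemma}

\paragraph{\it Part 2: proof of Lemma~\ref{hell}.}
The inputs have the same law in both cases, so we may bound the distance for fixed inputs and then average. Denote the law of the outputs by $P_j$ under $\pi_j$, by $A$ for type $0$, by $Q_e$ when the cell $e$ is special, and by $B$ for the decoy. Then
\begin{equation}\label{diff}
P_0=\tfrac12(A+B),\qquad P_1-P_0=w\sum_e(Q_e-A).
\end{equation}
For fixed $t$, the variable $\mathrm{tri}(\Theta+\Omega t)$ is uniform on $[-1,1]$ whatever the value of $\Omega$. Therefore $Q_e=A$ unless the cell $e$ contains at least two inputs.

Let $N_*$ be the number of pairs of inputs that share a cell. Label each such pair $x_1,x_2$ so that its coordinates $t_1,t_2$ in the cell satisfy $\psi(t_2)\ge\psi(t_1)$. Call the set of inputs \emph{regular} if $N_*=1$ and no third input lies within $256w$ of $x_1$. For sets that are not regular, we bound the squared Hellinger distance by $\|P_1-P_0\|_1\le2wN_*$. The Mecke formula gives $\E[N_*\one\{\text{not regular}\}]\le C\lambda^2w\cdot w$. These sets thus contribute at most $C\lambda^2w^3$.

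Now fix a regular set. Let $e$ be the cell that contains the pair, and put $Q=Q_e$ and $r=|x_2-x_1|$. Let $\ell\le\ell'$ be the distances from $x_1$ to the nearest and second nearest of the remaining inputs, with the value $1$ assigned when such an input does not exist. We claim that, as measures,
\begin{equation}\label{dom}
Q\le\Xi\,B,\qquad\text{where}\quad\Xi=\frac{C}{\psi(t_2)\,\ell\,(\ell')^{3/4}}.
\end{equation}

Let $q_0$ be the largest power of $2$ not exceeding $\min\{1/16,\ell'/4\}$. Then $q_0\ge32w$. If $\ell\le q_0$, put $q=q_0$ and let $x_3$ be the input at the distance $\ell$ from $x_1$. Otherwise put $q=q_0/4$ and introduce an additional input $x_3=x_1+q$. It suffices to prove \eqref{dom} with this additional output included, because the inequality passes to marginal laws. In both cases, $s=|x_3-x_1|$ and $q$ satisfy
\[
8w\le s\le q,\qquad s\ge c\ell,\qquad q\ge c\ell'.
\]
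Let $i$ be an integer nearest to $x_1/q$. Then $(q,i)\in\mathcal J$, the core of $E_{qi}$ contains $x_3$ and the cell $e$, and $E_{qi}$ contains no inputs other than $x_1,x_2,x_3$.

Condition on all background coefficients except $\xi_{qi}$ and $\xi'_{qi}$, and on the phases of all cells except $e$. These variables determine $\phi$ outside the interior of $E_{qi}$, and they do so in the same way under $Q$ and for a decoy with index $(q,i)$. It is therefore enough to compare the conditional laws of
\[
Z=\big(\phi(x_1)-\phi((i-3)q),\ \ \phi(x_3)-\phi(x_1),\ \ \phi(x_2)-\phi(x_1)\big).
\]

Under $Q$, the vector $Z$ lies in the box
\begin{equation}\label{box}
|z_1|\le6C_1q,\qquad|z_2|\le C_1s,\qquad|z_3|\le C_1r.
\end{equation}
Condition further on $\Theta+\Omega t_1$ modulo $1$, which is independent of $\Omega$. Then $Z_2$ is a constant plus $c_0q^{1/4}(x_3-x_1)\xi'_{qi}$. Given also $\xi'_{qi}$, the variable $Z_1$ is a constant plus $c_0q^{5/4}\xi_{qi}$. Given both coefficients, $Z_3$ is a constant plus $w\psi(t_2)$ times the wave evaluated at a uniform point of an interval of length $r/w\le1$. Multiplying the three conditional densities, we see that the density of $Z$ under $Q$ is at most
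\begin{equation}\label{densQ}
\frac C{q^{1/4}s\cdot q^{5/4}\cdot\psi(t_2)\,r}.
\end{equation}

For the decoy, consider the event that the index is $(q,i)$ and that $\tau$ lies in the middle third of the segment between $x_1$ and $x_3$. Its probability is at least $cq^{5/4}\cdot s/q$. On this event, $\tau$ separates $x_1$ and $x_2$ from $x_3$, because $r\le s/8$. By symmetry, suppose that $x_3>\tau$. Then
\[
Z=\big(\alpha+\beta'(\tau-x_1),\ \ \beta(x_3-\tau)-\beta'(\tau-x_1),\ \ \beta'(x_1-x_2)\big).
\]
Given $\tau$, this is a linear function of $(\alpha,\beta,\beta')$ whose determinant has absolute value $r|x_3-\tau|\le rs$. The preimage of every point of box \eqref{box} satisfies $|\beta'|\le C_1$, $|\beta|\le5C_1$, and $|\alpha|\le7C_1q$. On the box, the law of $Z$ for the decoy therefore dominates the constant density
\begin{equation}\label{densB}
cq^{1/4}s\cdot\frac1{qrs}=\frac c{q^{3/4}r}.
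\end{equation}
The ratio of \eqref{densQ} to \eqref{densB} is $C/(\psi(t_2)sq^{3/4})$, which proves \eqref{dom}.

By \eqref{diff} and \eqref{dom}, the squared Hellinger distance for a regular set is at most
\[
\int\frac{(\mathrm dP_1-\mathrm dP_0)^2}{\mathrm dP_0}\le w^2\int\frac{(\mathrm dQ)^2+(\mathrm dA)^2}{\mathrm dP_0}\le2w^2(\Xi+1).
\]
We average this bound using the Mecke formula. The function $1/\max\{\psi(t_1),\psi(t_2)\}$ is integrable on $[0,1]^2$, so integration over the pair gives a factor of at most $C\lambda^2w$. Distinguishing whether there are zero, one, or more further inputs, we have
\[
\E\frac{\one\{\ell\ge w\}}{\ell\,(\ell')^{3/4}}
\le1+2\lambda\int_w^1\frac{\mathrm dx}x\Big(1+2\lambda\int_0^1\frac{\mathrm dy}{y^{3/4}}\Big)
\le C\big(1+\lambda\log(1/w)\big).
\]
This proves Lemma~\ref{hell}.

\paragraph{\it Part 3: conclusion.}
Put $K=\lfloor k/(C_2+1)\rfloor$, $a=1/(10\max\{n,K\})$, and $\lambda=10na=\min\{1,n/K\}$. Under $\Pi_j$, draw $\phi_1,\dots,\phi_K$ independently from $\pi_j$, and define
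\[
g\big(a(i-1+u)\big)=\frac a{C_2}\big(i-1+\phi_i(u)\big),\qquad0\le u\le1,\quad1\le i\le K.
\]
Continue $g$ with slope $1/2$ on $[Ka,1]$. With uniform inputs, conditions (C1)--(C3) hold, and $\Delta\ge1/4$ is not random.

Let $w$ be the largest power of $2$ not exceeding
\[
\min\Big\{2^{-9},\ c_1\big(K\lambda^2(1+\lambda\log K)\big)^{-1/3}\Big\},
\]
where $c_1$ is a small absolute constant. Then $w\ge c(K\log K)^{-1/3}$. For large $K$, it follows that $\log(1/w)\le\log K$ and that $Kw^2$ is large. Squared Hellinger distances are subadditive over independent observations, so Lemma~\ref{hell} gives $\mathrm{TV}\le1/2$ if $c_1$ is small enough.

The means of $V^-$ under $\Pi_1$ and $\Pi_0$ differ by at least $cKaw$, and its standard deviations are at most $a\sqrt K$. Lemma~\ref{fuzzy} thus applies with $\alpha_0=\alpha_1=0.9$ and $\delta=cKaw$. If $K\le n$, then $Kaw\asymp n^{-1}(K^2/\log K)^{1/3}$. If $K>n$, then
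\[
Kaw\asymp\min\Big\{1,\ \Big(\frac{n^2}K+\frac{n^3\log K}{K^2}\Big)^{-1/3}\Big\}.
\]
In both cases $Kaw\asymp r_{n,k}$, and Theorem~\ref{thm2} is proved. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm3}}

\paragraph{\it Upper bound.}
We group the outputs, as in Chen et al.\ (2018), and then minimize the total variation over a confidence region, as in Davies et al.\ (2009). Put $M=\lfloor nb\rfloor+1$. We may assume $4M\le n$, since the bound is otherwise trivial. Split the concomitants into consecutive groups with sizes between $M$ and $2M$, and let $\bar Y_l$ be the group averages. Let $\widehat\Delta$ be the last average minus the first, and put
\[
\widehat V=\min\Big\{\sum_l|z_{l+1}-z_l|\ :\ \max_l|z_l-\bar Y_l|\le2b\Big\}.
\]

By continuity, the average of $g(U_i)$ over the group $l$ equals $g(u_l)$ for some $u_l$ in the range of that group. The averaged error has variance at most $\sigma^2/M\le b^2/\log n$. Hence, with probability at least $1-2/n$, we have $|\bar Y_l-g(u_l)|\le2b$ for all $l$. On this event the sequence $g(u_l)$ is feasible, so $\widehat V\le V$, and every feasible sequence is within $4b$ of it.

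List $0$, the turning points, and $1$ as $t_0<t_1<\cdots$, and let $u_{l(j)}$ be the leftmost of the points $u_l$ nearest to $t_j$. The indices $l(j)$ are non-decreasing, and $V=\sum_j|g(t_{j+1})-g(t_j)|$. Restricting a feasible sequence to these indices gives
\[
\widehat V\ge V-2\sum_j\big(4b+|u_{l(j)}-t_j|\big).
\]
The $4M$ points $U_i$ nearest to $t_j$ include a whole group, and therefore $\E|u_{l(j)}-t_j|\le4M/n$. The same bounds at $0$ and $1$ control $\widehat\Delta$. By \eqref{reduce}, the risk is at most $Ck(b+1/n)$.

\paragraph{\it Lower bound.}
Since $kb\le1$, bound \eqref{twopoint} lets us assume that $n$ exceeds a constant depending on $\gamma$. The condition on $\sigma$ means that $nb\ge\log n$. Put $N=\lfloor1/(2b)\rfloor\le n$. Let $K=\lfloor k/2\rfloor$ if $k\ge32$, and $K=1$ otherwise. Put
\[
p=K/(2N)\le kb\le n^{-\gamma},\qquad m=\lfloor(\gamma/3)\log n\rfloor.
\]

Let $v_0,\dots,v_m$ be equally spaced points from $-1$ to $1$, and let $\ell_0,\dots,\ell_m$ be their Lagrange basis polynomials. The signed measure $\zeta=\delta_2-\sum_j\ell_j(2)\delta_{v_j}$, where $\delta_x$ is the unit mass at $x$, annihilates the polynomials of degree at most $m$. Its positive and negative parts $\zeta_\pm$ have a common mass
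\[
z\le\sum_j|\ell_j(2)|\le\sum_{j=0}^m\frac{(3m/2)^m}{j!\,(m-j)!}\le9^m\le1/p.
\]
Hence $\pi_0=p\zeta_-+(1-pz)\delta_0$ and $\pi_1=p\zeta_++(1-pz)\delta_0$ are probability laws with the same first $m$ moments. The law $\pi_0$ is supported on $[-1,1]$. The law $\pi_1$ has mass $p$ at $2$, and the rest of its mass on $[-1,1]$.

Take uniform inputs and a constant $\epsilon\in(0,1/3]$. Under $\Pi_j$, draw $\theta_1,\dots,\theta_N$ independently from $\pi_j$. Let $g(0)=0$. Give $g$ the slope $\epsilon(1+\theta_i)$ on the first half of $[(i-1)b,ib]$, the slope $\epsilon(1-\theta_i)$ on its second half, and the slope $1/2$ on $[Nb,1]$. The values $g(ib)$ are not random, and neither is $\Delta\ge1/4$.

Under $\Pi_0$, the function $g$ is non-decreasing. Under $\Pi_1$, let $N_2$ be the number of indices with $\theta_i=2$. Then $g$ has at most $2N_2$ turning points, and $V^-=\epsilon bN_2/2$. The variable $N_2$ is binomial with mean $K/2$, so $K/4\le N_2\le K$ with probability at least $1/4$. For $K\ge16$ this follows from Chebyshev's inequality, and for $K=1$ from $Np(1-p)^{N-1}\ge1/4$. Lemma~\ref{fuzzy} applies with $\alpha_0=1$, $\alpha_1=1/4$, and $\delta=\epsilon bK/8$. It remains to show that $\mathrm{TV}\to0$.

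The number of inputs in $[(i-1)b,ib]$ is Poisson with mean $10nb$. It exceeds $30nb$ with probability at most $e^{-12nb}\le n^{-12}$. Otherwise, given the inputs, a sufficient statistic for $\theta_i$ is Gaussian with variance $1$ and mean $\theta_i\sqrt s$, where
\[
s\le30nb\,(\epsilon b/2)^2/\sigma^2=7.5\,\epsilon^2\log n.
\]
Let $f_0$ and $f_1$ be its densities under the two priors, and let $\varphi$ be the standard Gaussian density. The Cauchy--Schwarz inequality and the Hermite expansion give
\[
\|f_1-f_0\|_1^2\le\int\frac{(f_1-f_0)^2}{\varphi}
=\sum_{l>m}\frac{s^l}{l!}\Big(\int\theta^l\dd(\pi_1-\pi_0)\Big)^2
\le4\sum_{l>m}\Big(\frac{90e\,\epsilon^2}\gamma\Big)^l .
\]
In the last step we used $l!\ge(l/e)^l$ and $l>(\gamma/3)\log n$. Choose $\epsilon$ so that $90e\,\epsilon^2/\gamma\le e^{-12/\gamma}$. The right-hand side is then at most $8n^{-4}$. Summing the distances over the $N\le n$ intervals gives $\mathrm{TV}\le C/n$. Hence $R_n^\circ(k,\sigma)\ge c_\gamma kb$. The matching upper bound follows from the first part, because $1/n\le Cb$. \hfill$\square$

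\section{A summary and concluding notes}\label{conclude}

For exact outputs and under conditions (C1)--(C3), we have found the minimax risk of estimating the index of increase for all $n,k\ge2$. The empirical index can be improved by a logarithmic factor without any information about the inputs, and by a polynomial factor when their distribution is known or can be estimated well enough. In the range covered by Theorem~\ref{thm3}, measurement errors remove the benefit of such information, and a simple estimator is optimal in order.

Several questions remain open. We have not treated transfer functions with jumps, and the estimators for exact outputs need an upper bound on $k$. For noisy outputs, we have not determined the exact order when $0<\sigma<(\log n)/n$, or when $kb$ fails to be polynomially small. In the first of these cases, and for unknown $F$, our results give the risk up to logarithmic factors, because adding noise cannot reduce it.

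\section*{References}
\small
\begin{description}
\item Balcan, M.-F., Blais, E., Blum, A. and Yang, L. (2012). Active property testing. \emph{Proceedings of FOCS 2012}.
\item Bao, J., Gao, M. and Yao, P. (2026). Optimal quantum junta testing. arXiv:2609.37926.
\item Blais, E., Ferreira Pinto Jr., R. and Harms, N. (2021). VC dimension and distribution-free sample-based testing. \emph{Proceedings of STOC 2021}. arXiv:2012.03923.
\item Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 1012--1041.
\item Chen, L., Davydov, Y., Gribkova, N. and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. \emph{Mathematical Methods of Statistics}, 27. arXiv:1712.09661.
\item Davies, P.L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. \emph{Annals of Statistics}, 37. arXiv:0711.0690.
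\item Davydov, Y. and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \emph{Modern Stochastics: Theory and Applications}, 4, 219--231.
\item Ferreira Pinto Jr., R. and Harms, N. (2023). Distribution testing under the parity trace. arXiv:2304.01374.
\item Good, I.J. and Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43, 45--63.
\item Gribkova, N. and Zitikis, R. (2018). Assessing transfer functions in control systems. arXiv:1805.10633.
\item Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 177. arXiv:1710.03863.
\item Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics}, 30, 498--527.
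\item Kearns, M. and Ron, D. (2000). Testing problems with sublearning sample complexity. \emph{Journal of Computer and System Sciences}, 61, 428--456.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.
\item Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113, 13283--13288.
\item \v Spalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
\item Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.
\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
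\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proceedings of STOC 2011}.
\item Wang, Q. (2026). Optimal support size testing. arXiv:2610.18723.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 857--883.
\end{description}

\end{document}
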